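# Does Feedback Help in *Any* Bandit Problem with Arm Erasures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sends arm requests over a channel that erases each one with probability $\epsilon$, and an agent keeps its current arm until a new request arrives. For unstructured $K$-armed regret, erasure feedback is known to save at most logarithmic factors. For general problems, the known substitute for feedback is repetition, which multiplies the cost by $\log T$.

We determine the value of feedback over all bandit problems, up to universal constants, for Gaussian rewards and for bounded rewards with means away from the endpoints. Our main result is that every $T$-round algorithm with feedback can be simulated without feedback, to any constant accuracy, in $O(T+D)$ rounds, where $D=1/(1-\epsilon)$. The constant does not depend on the number of arms, the problem, the noise variance $\sigma^2$, or $\epsilon$. Hence feedback never changes the order of a constant-confidence sample complexity. For minimax regret and $\epsilon\ge1/2$, the largest possible gain is a factor $\Theta(\min\{1+D/\sigma^2,\log(T/D)\})$. Independence of the erasures is essential: over a block-fading channel, feedback can reduce sample complexity by a factor $\Omega(D)$.

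## I. Introduction

A multi-armed bandit (MAB) learner normally knows which arm produced each reward. This is no longer true when its requests cross a lossy link to an agent that holds the last arm it received [2]. A one-bit acknowledgment would restore that knowledge, and Karakas, Hanna, Yang and Fragouli [1] asked what this bit is worth. For $K$ unrelated arms, they showed that the minimax regret is $\tilde\Theta(\sqrt{KT}+K/(1-\epsilon))$ with or without it.

Their answer relies on algorithms that seldom change arms. It does not cover settings such as:

- **Structured decisions.** In linear, Lipschitz or combinatorial problems, $K$ can far exceed $T$, so an additive cost of $K/(1-\epsilon)$ is vacuous.
- **Adaptive search.** When each measurement determines the next request, one misattributed reward can invalidate the rest of the run.

Repeating every request $\Theta(\log T/(1-\epsilon))$ times handles these settings [2]. With feedback, $1/(1-\epsilon)$ transmissions suffice on average. This leads to three questions:

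- Can feedback be removed from *every* algorithm at a constant-factor cost?
- Is the answer the same for sample complexity and for regret?
- Does it depend on the channel being memoryless?

### A. Key Contributions

Write $D=1/(1-\epsilon)$.

- **A coding theorem for learning without feedback.** Any $T$-round policy with feedback can be simulated without feedback, within total variation distance $\delta$, in $O((T+D)\log(1/\delta))$ expected rounds (Theorem 3). The dependence on $\delta$ is optimal, and the agent is unchanged.
- **The exact order of the gain in regret.** For $\epsilon\ge1/2$, the largest factor by which feedback reduces minimax regret is $\Theta(\min\{1+D/\sigma^2,\log(T/D)\})$ (Theorems 1 and 4). For fixed $\epsilon$ and $\sigma$, the gain is bounded on every instance.
- **A polynomial separation for channels with memory.** At the same erasure rate, block fading can make feedback worth a factor $\Omega(D)$ in sample complexity (Theorem 2).

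### B. Related Work

Hanna et al. [2] introduced arm erasures, together with the repetition layer above and an elimination algorithm for $K$ arms. The feedback model and the Stop-on-Success rule come from [1]; see also [4]. Other work treats several agents [3] and best-arm identification [5]. Noisy actuation is studied in [6], where mean estimates are corrected by inverting the channel. Our Lemma 2 uses a linear inversion of the same kind. We know of no earlier constant-overhead reduction for arbitrary policies.

Theorem 3 is a learning analogue of two results in information theory. Feedback does not increase memoryless capacity [7], and interactive protocols can be protected without logarithmic repetition [8]. With two arms, the hold rule is the POST channel, whose capacity is also unaffected by feedback [9]. In contrast, decision trees with independent answer noise can require a logarithmic overhead [10]. Our random-walk counters are a standard device from that literature.

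We use several ideas from exact sampling: von Neumann's symmetry trick [11], Bernoulli factories [12], the Poisson product estimator [13], and the exponential Bernoulli race [14]. The task in Theorem 2 adapts a relation used for randomized query composition [15], [16].

**Paper Organization.** Sec. II gives the model. Sec. III presents the lower bounds, the algorithm and its guarantees. Sec. IV discusses limitations and open questions. Full proofs are in the appendices.

## II. Problem Setup

**System Model.** There are $K$ arms, where $K$ is finite but arbitrary. In round $t$ the learner requests an arm $a_t$. The request is erased ($e_t=1$) with a known probability $\epsilon\in[0,1)$. Erasures are independent across rounds, except in Theorem 2. We set
$$D=\frac1{1-\epsilon},\qquad m=\lfloor D\rfloor,\qquad\text{so that}\qquad m\ge D/2,\quad \epsilon^m\le\tfrac12,\quad \epsilon^{m-1}\ge\tfrac1e .$$

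**Erasure Feedback.** A policy with feedback sees both $e_t$ and the reward $r_t$ after round $t$. A policy without feedback sees only $r_t$.

**Agent Operation.** The agent starts with a uniformly random arm $\tilde a_0$. It plays $\tilde a_t=a_t$ if $e_t=0$, and $\tilde a_t=\tilde a_{t-1}$ otherwise.

**Reward Model.** Each play of arm $a$ gives an independent reward with mean $\mu_a$. We treat two models.

- **(G)** Rewards are $\mathcal N(\mu_a,\sigma^2)$, with $\mu_a\in[0,1]$ and known $\sigma>0$.
- **(B)** Rewards have arbitrary unknown distributions on $[0,1]$, with $\mu_a\in[1/4,3/4]$. Here we set $\sigma=1$.

The *canonical* version of an instance is the instance itself in (G), and the Bernoulli instance with the same means in (B). A *problem* is an arbitrary set $\mathcal F$ of mean vectors. It comprises all instances of the model whose means lie in $\mathcal F$.

**Objectives.** The regret of a policy is $T\max_a\mu_a-\mathbb E\sum_{t\le T}\mu_{\tilde a_t}$. Its minimax values with and without feedback are $R_T^{\rm fb}(\mathcal F)$ and $R_T^{\rm nf}(\mathcal F)$.

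An *exploration task* assigns a set of correct answers to each $\mu\in\mathcal F$. Its sample complexities $T^{\rm fb}(\delta)$ and $T^{\rm nf}(\delta)$ are the smallest budgets that allow error probability at most $\delta$ on every instance.

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are universal. For $T\ge2D$, define
$$\Psi=\min\{\,1+D/\sigma^2,\ \log_2(T/D)\,\}.$$

## III. Lower Bound Analysis and Proposed Algorithms

### A. Lower Bounds without Erasure Feedback

We first identify two situations in which feedback helps. When comparing regrets we add $D$, the expected time of the first delivery, to both.

**Theorem 1.** *In either reward model, for all $\epsilon\ge1/2$ and $T\ge2D$, there is a problem $\mathcal F$ with*
$$R_T^{\rm nf}(\mathcal F)+D\ \ge\ c\,\Psi\,\bigl(R_T^{\rm fb}(\mathcal F)+D\bigr).$$

*Proof Sketch.* A few bad arms are hidden among many nearly optimal ones, and their positions name the best arm. Without feedback, the learner can clear an arm in two ways. It can repeat the request for a long time, or it can approach the arm from a bad one and watch the reward rise. Both cost $\Omega(\Psi)$ times as much as an acknowledged visit. See Appx. A.

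For an integer $D\ge2$, the *block-fading channel* divides time into frames of $D^4$ rounds. Each frame is independently delivered in full with probability $1/D$, and is otherwise erased in full.

**Theorem 2.** *Fix $D$ and take model (G) with $\sigma=1$. For all large $K$, there is a $K$-armed exploration task for which, over the block-fading channel,*
$$T^{\rm fb}(0.1)\le2KD\qquad\text{and}\qquad T^{\rm nf}(1/2)\ge KD^2/1000 .$$

*Proof Sketch.* The task calls for one weak observation of every arm. The rewards are too weak to reveal which frames arrived. Without feedback, the signal is therefore diluted by a factor $D$, which takes $D^2$ repetitions to offset. See Appx. B.

### B. Proposed Algorithm without Erasure Feedback

**Algorithm Idea: Stop-on-Change (SoC).** We run the given feedback policy against a virtual agent, drawing the virtual erasures and initial arm ourselves. It remains to supply rewards with the right distribution.

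Let $\tau\le1/2$ be a small universal constant, fixed in Appx. C. We measure rewards in units of $s=\sigma/(\tau\sqrt m)$ from a known origin $o$, and write $\theta_a=(\mu_a-o)/s$. A *probe* of arm $x$ is a sample from $\mathcal N(\theta_x,1)$. The virtual run needs $O(T/D+1)$ probes on average (Lemma 4), so we can afford $O(m)$ rounds per probe. Errors would accumulate over the probes, so we aim to make them exact.

A change in the reward level can serve as an acknowledgment. Suppose we know two *reference arms* $u,w$ with $|\theta_u-\theta_w|\ge\gamma$. At least one of them is far from the target $x$. We request a random reference, then request $x$, and look for a change.

Noise causes false alarms, but their rate is known exactly and their effect can be cancelled. The cancellation works when $|\theta_x|\le16\gamma$. An arm outside this range is itself a better reference, so we adopt it and at least double $\gamma$. The chance of overlooking such an arm is $O(2^{-\gamma^2})$, which is summable over the successive values of $\gamma$. No union bound over $T$ is needed for these events.

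The algorithm uses the following routines, which are constructed in Appx. C.

- A **reading** of $x$ takes $O(m)$ expected rounds. Its law is $\mathcal N(\theta_x,\tau^2)$ if the agent already holds $x$.
- A **handshake** repeats the change test until it raises an alarm.
- **Direct**$(x,R)$ gives an exact probe if $|\theta_x|\le R$. It requests only $x$ and takes $O(mR^2)$ expected rounds.
- **Corrected**$(x)$ gives an exact probe in $O(m)$ expected rounds if $|\theta_u-\theta_w|\ge\gamma$ and $|\theta_x|\le16\gamma$.
- An **audit** requests $x$ for $\Lambda m$ rounds and then averages $\Lambda$ readings.

> **Algorithm 1: Stop-on-Change**, with integer parameters $\gamma_0\ge2$ and $\Lambda>\gamma_0^2$
>
> **Initialize.** Audit an arbitrary arm $u$ and move the origin $o$ to the result. Set $\gamma=\gamma_0$.
>
> **For each required probe, of an arm $x$:**
>
> 1. **Guard Phase** (only if $\gamma^2<\Lambda$).
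>    - If $\gamma=\gamma_0$, request $x$ for $\gamma_0^2m$ rounds. Otherwise perform a handshake.
>    - Start a counter at $1$. While it is positive:
>      - With probability $1/\Lambda$, audit $x$ and end the phase. If the result $\hat\theta$ has $|\hat\theta|>3\gamma$, *upgrade*: set $w\leftarrow x$ and $\gamma\leftarrow|\hat\theta|-2$.
>      - Otherwise take a reading $Y$. Add $1$ to the counter if $|Y|>8\gamma$, and subtract $1$ if not.
> 2. **Sampling Phase.**
>    - If $\gamma=\gamma_0$, return Direct$(x,16\gamma_0)$.
>    - If $\gamma_0<\gamma<\sqrt\Lambda$, return Corrected$(x)$.
>    - If $\gamma\ge\sqrt\Lambda$, perform a handshake and return a reading plus independent $\mathcal N(0,1-\tau^2)$ noise.

### C. Performance Upper Bounds and Discussion

The *transcript* of a feedback policy consists of $(a_t,e_t,r_t)_{t\le T}$ and its final answer.

**Theorem 3 (Removing feedback).** *In either reward model, let $\pi$ be any $T$-round policy with feedback, and let $\delta\in(0,1/4]$. There is a policy without feedback with the following properties on every instance.*

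1. *Its output is within total variation distance $\delta$ of the transcript of $\pi$ on the canonical instance.*
2. *It uses at most $C(T+D)\log(1/\delta)$ rounds in expectation, and never more than $1/\delta$ times this bound.*

*Proof Sketch.* All probes are exact until an audit errs, a guard overlooks a distant arm, or a handshake at the last level is false. These events have total probability $O(\delta)$. Guards take constant expected time on arms well inside the range, and their time on other arms is charged to the few upgrades. See Appx. D.

**Corollary 1.** *Every exploration task satisfies $T^{\rm nf}(1/3)\le C\,T^{\rm fb}(1/4)$.*

*Proof.* Let $T=T^{\rm fb}(1/4)$. If $T\ge D/100$, apply Theorem 3 with $\delta=1/12$. Otherwise all $T$ requests are erased with probability at least $0.99$, so we run the feedback policy and always report an erasure. ∎

In particular, take any algorithm for a perfect channel that makes $T$ pulls in at most $S$ runs of identical arms. Stop-on-Success [1], applied once per run, executes it with feedback in $O(T+SD)$ rounds, up to any constant error. By Theorem 3, the same bound holds without feedback.

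**Remark 1 (The factor $\log(1/\delta)$ is necessary).** Let $\epsilon\ge1/2$, let $K\ge\log_2(1/\delta)$, and let $\sigma$ be very small. The task is to decide whether all means are $0$ or one of them is $1$. With feedback, $O(KD)$ rounds give error $\delta$.

Suppose a policy without feedback has error $2\delta$ and expected length $\bar T$ on the all-zero instance. On that instance its observations are independent of the erasures and of $\tilde a_0$. Some arm $i$ is requested at most $2\bar T/K$ times with probability at least $1/2$. So, with probability at least $\frac12(\frac12-2\delta)\epsilon^{2\bar T/K}$, the policy answers "all zero" and $i$ is never played. This event has the same probability when $\mu_i=1$. Hence $\bar T=\Omega(KD\log(1/\delta))$ for small $\delta$.

Reference arms may have poor rewards. For regret, we therefore request only the arms that $\pi$ plays. Let $N_a$ be the number of plays of arm $a$ in $T$ rounds.

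**Theorem 4 (Regret).** *In either reward model, let $T\ge2D$. For every policy $\pi$ with feedback there is a policy $\pi'$ without feedback such that, for every instance and every arm $a$,*
$$\mathbb E_{\pi'}N_a\le C(1+D/\sigma^2)\,\mathbb E_\pi N_a ,$$
*where $\pi$ runs on the canonical instance. Moreover, every problem satisfies*
$$R_T^{\rm nf}(\mathcal F)+D\le C\,\Psi\,\bigl(R_T^{\rm fb}(\mathcal F)+D\bigr).$$

*Proof Sketch.* Answer each probe either by Direct or by repetition. Charge the real rounds to the virtual plays of the same arm. See Appx. E.

Theorems 1 and 4 together give, for $\epsilon\ge1/2$ and $T\ge2D$,
$$\sup_{K,\mathcal F}\ \frac{R_T^{\rm nf}(\mathcal F)+D}{R_T^{\rm fb}(\mathcal F)+D}=\Theta\!\left(\min\Bigl\{1+\frac{1}{(1-\epsilon)\sigma^2},\ \log\bigl((1-\epsilon)T\bigr)\Bigr\}\right).$$
Up to the logarithmic cap, the worst-case value of feedback is thus the signal-to-noise ratio accumulated between two deliveries.

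## IV. Discussion and Future Work

Over a memoryless channel, rewards can replace acknowledgments at a constant-factor cost in time. Feedback keeps a larger value when visits to reference arms are costly, when very high confidence is required, or when erasures are correlated.

The results are information-theoretic. The constants in Algorithm 1 are large, and the problem in Theorem 1 is purpose-built and has very many arms. Our simulation uses the exact value of $\epsilon$, and in model (B) it needs means bounded away from $0$ and $1$. We leave open the optimal overhead when only an upper bound on $\epsilon$ is known, and when Bernoulli means may approach the endpoints.

## Appendix A: Proof of Theorem 1

Let $L=\lfloor c_0\Psi\rfloor$ for a small universal $c_0$. Since $R^{\rm nf}_T\ge R^{\rm fb}_T$, we may assume that $L$ exceeds any fixed constant. Put $M=16^L$ and $T_0=\lfloor MLD/4\rfloor$. For small enough $c_0$,
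$$T_0\le T,\qquad e^{-m/(128\sigma^2)}\le\frac1{4M}.\tag{1}$$

There are $M$ *test arms* and one *key arm* $k_S$ for each $S\subseteq[M]$. In instance $S$:

- test arms in $S$ have mean $1/4$, and the other test arms have mean $3/4-1/L$;
- the key $k_S$ has mean $3/4$, and the other keys have mean $1/4$.

Let $\mathcal F$ consist of the instances with $|S|\le2M/L$.

**With feedback.** Call a block of $m$ rewards *low* if its average is below $1/2$. Every mean is at least $1/8$ away from $1/2$. By (1), a block from one arm falls on the wrong side with probability at most $1/(4M)$.

A *sweep* requests each test arm until delivery and then collects one block. Let $\hat S$ be the set of arms with low blocks. The sweep then delivers $k_{\hat S}$ and starts a counter at $1$. Each low block subtracts $1$ and each other block adds $1$. A new sweep begins if the counter reaches $0$.

We have $\hat S=S$ with probability at least $3/4$. By gambler's ruin, the right key is kept forever with probability at least $2/3$. A wrong key is dropped after at most two blocks in expectation. Thus there are at most two sweeps in expectation, and each visit to a suboptimal arm lasts $O(D)$ expected rounds. Hence
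$$R_T^{\rm fb}(\mathcal F)=O(MD/L).$$

**Without feedback.** Put each $i\in[M]$ in $S$ independently with probability $1/L$. Let $\bar R$ be the Bayes regret of a policy over the first $T_0$ rounds. We reveal $\tilde a_0$ and the *levels* $\ell_t=\mu_{\tilde a_t}$, $t\ge0$, to the learner. It can generate canonical rewards from these, so this only helps it. We may also fix its internal randomness.

Let $\kappa\ge0$ be the first time the agent holds $k_S$. Couple the run with a *null run* in which $k_S$ also has mean $1/4$. The two runs have the same $\kappa$ and agree before it. Let $\zeta$ be the time of the $(M/2)$-th level change in the null run.

In the null run, the likelihood of $S$ is proportional to
$$\mathbf 1\{\mu_{\tilde a_0}=\ell_0\}\prod_t\Bigl[(1-\epsilon)\mathbf 1\{\mu_{a_t}=\ell_t\}+\epsilon\,\mathbf 1\{\ell_{t-1}=\ell_t\}\Bigr].$$
Each factor involves at most one coordinate of $S$, so the posterior is a product measure. A round with no level change contributes either $1$ or $\epsilon$.

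Consider the history before a round $t\le\min(\zeta,T_0)$. At most $M/2$ test arms are the initial arm or were requested at a level change. At most $M/4$ were requested more than $LD$ times. For each of the remaining test arms, the posterior odds are within a factor $\epsilon^{-LD}\le4^L$ of the prior odds. Both values of that coordinate therefore have probability at least $4^{-L}/L$. It follows that every set has posterior probability at most
$$(1-4^{-L}/L)^{M/4}\le e^{-4^L/(4L)}.$$

One of the following three events occurs.

1. $\kappa\le\min(\zeta,T_0)$. This has probability at most $2^{-M}+(T_0/D)e^{-4^L/(4L)}$, which tends to $0$ as $L\to\infty$.
2. $\zeta<\kappa\le T_0$. Then the real run leaves level $1/4$ at least $M/4$ times. Each exit requires a delivery, and each round at that level costs $1/2$. The expected number of exits is thus at most $(1+2\bar R)/D$, so the event has probability at most $4(1+2\bar R)/(MD)$.
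3. $\kappa>T_0$. Then the regret is at least $T_0/L$, so the event has probability at most $5\bar R/(MD)$.

Adding the three bounds gives $\bar R\ge MD/14$ for large $L$. By a Chernoff bound, the sets with $|S|>2M/L$ contribute at most $T_0e^{-M/(3L)}=o(MD)$ to $\bar R$. Therefore $R_T^{\rm nf}(\mathcal F)\ge MD/15$, and the ratio in the theorem is $\Omega(L)$. ∎

## Appendix B: Proof of Theorem 2

In this appendix $K\to\infty$, and constants in $O(\cdot)$ may depend on $D$. Let $\eta=10/\sqrt K$ and $\mu_i=1/2+\eta v_i$, where $v\in\{\pm1\}^K$. The task is to output $\hat v\in\{\pm1\}^K$ with $\langle\hat v,v\rangle\ge4\sqrt K$. After subtracting $1/2$, the rewards are $r_t=\eta v_{\tilde a_t}+\xi_t$ with standard normal $\xi_t$.

**With feedback.** With probability $1-o(1)$, there are at least $K$ deliveries in $2KD$ rounds. Sample each arm once and output the signs. Then $\langle\hat v,v\rangle$ has mean $(10\sqrt{2/\pi}+o(1))\sqrt K>7.9\sqrt K$ and variance at most $K$. By Chebyshev's inequality, the error probability is below $0.1$.

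**Without feedback.** Let $T=\lfloor KD^2/1000\rfloor$ and let $v$ be uniform. Put $S_i=\sum_tr_t\mathbf 1\{\tilde a_t=i\}$. Given the observations, the output, the erasures and $\tilde a_0$, the $v_i$ are independent with means $\tanh(\eta S_i)$. Also $|\tanh y-y|\le y^2$, and
$$\eta^2\sum_i\mathbb ES_i^2\le2\eta^2T+2\eta^4T^2=O(1).$$
By the inequalities of Chebyshev and Markov, except with probability $1/9+o(1)$,
$$\langle\hat v,v\rangle\le\eta Z+3\sqrt K+K^{1/4},\qquad Z:=\sum_tr_t\hat v_{\tilde a_t}.\tag{2}$$

Let $p_t(i)$ be the probability of $\tilde a_t=i$ when $\tilde a_0,a_1,\dots,a_t$ are frozen and the erasures are drawn afresh. Set $\bar Z=\sum_{t,i}r_t\hat v_ip_t(i)$. We claim that
$$\mathbb P(|Z-\bar Z|>K^{3/4})\to0.\tag{3}$$

Let $\mathbb P_0$ be the law under which $r_t=\xi_t$. Under $\mathbb P_0$, the erasures are independent of $\tilde a_0$, the requests, the rewards and $\hat v$. Given the latter variables, $Z$ has mean $\bar Z$. If round $t'$ is $j$ frames after round $t$, a delivery in any of those $j$ frames makes $\tilde a_{t'}$ a function of those frames alone. The conditional covariance of $\hat v_{\tilde a_t}$ and $\hat v_{\tilde a_{t'}}$ is therefore at most $2(1-1/D)^j$ in absolute value.

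Thus $\mathbb E_0(Z-\bar Z)^2=O(T)$, which gives (3) under $\mathbb P_0$. Now $\mathrm{KL}(\mathbb P\|\mathbb P_0)=\eta^2T/2=O(1)$, and every event $E$ satisfies $\mathbb P(E)\le(\mathrm{KL}+\log2)/\log(1/\mathbb P_0(E))$. This proves (3).

Write $p_t(i)=\mathbf 1\{a_t=i\}/D+p'_t(i)$. The vector $p'_t$ is nonnegative and has mass at most $1$. It is supported on the set $\mathcal J$ formed by $\tilde a_0$ and the arms requested at the ends of frames, and $|\mathcal J|\le T/D^4+1$. Define the martingale sums
$$W_i=\sum_t\xi_t\mathbf 1\{a_t=i\},\qquad W_i'=\sum_t\xi_tp'_t(i).$$
They satisfy $\sum_i\mathbb EW_i^2=T$ and $\sum_i\mathbb EW_i'^2\le T$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E|\bar Z|&\le\eta T+\frac1D\,\mathbb E\sum_i|W_i|+\mathbb E\sum_{i\in\mathcal J}|W'_i|\\&\le\eta T+\frac{\sqrt{KT}}D+\sqrt{(T/D^4+1)T}\ \le\ 0.033K\end{aligned}$$
for large $K$. Hence $\mathbb P(\eta|\bar Z|\ge0.9\sqrt K)\le0.37$. With (2) and (3), the success probability is at most $1/9+0.37+o(1)<1/2$. ∎

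## Appendix C: Exact Sampling Routines

Every statement about a routine holds conditionally on the *complete* past at its call, including the erasures and the arm held by the agent. Successive exact probes therefore have the same joint law as fresh Gaussian samples.

We use the following identity [13]. If $U_1,U_2,\ldots\in[0,1]$ each have conditional mean $p$ given the past, and $J\sim\mathrm{Poisson}(\lambda)$ is independent of them, then
$$\mathbb E\prod_{j\le J}U_j=\mathbb E\,p^J=e^{-\lambda(1-p)}.\tag{4}$$

**Lemma 1.** *There is a routine that reads $O(1)$ expected terms of any stream $U_j\in[0,1]$. If every term has conditional mean $p$, its output is exactly $\mathcal N(p,1)$.*

*Proof.* This is a continuous form of the race in [14]. Draw $z$ with density proportional to $e^{-z^2/2+|z|/2}$, and draw $J\sim\mathrm{Poisson}(|z|)$. Using fresh terms, accept with probability $\prod_{j\le J}U_j$ if $z>0$, and $\prod_{j\le J}(1-U_j)$ otherwise. Repeat until acceptance, and output $z+1/2$.

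By (4), the acceptance probability given $z$ is $e^{z(p-1/2)-|z|/2}$. The accepted $z$ is therefore $\mathcal N(p-1/2,1)$. Each attempt has $\mathbb EJ=O(1)$ and accepts whenever $J=0$, an event of constant probability. ∎

A **reading** requests $x$ throughout. In (G), it averages $m$ rewards. In (B), it averages $m$ outputs of Lemma 1 applied to the rewards. We pad it to last at least $m$ rounds. If the agent holds $x$, the normalized result is $\mathcal N(\theta_x,\tau^2)$, because $\sigma^2/(ms^2)=\tau^2$.

**Lemma 2.** *There is a universal $B\ge1$, independent of $\tau$, with the following property. For each $R\ge1$, a routine that requests only $x$ returns $X\in[-BR,BR]$ in $O(m)$ expected rounds. If $|\theta_x|\le R$, then $\mathbb EX=\theta_x$.*

*Proof.* Fix a smooth odd $2\pi$-periodic function $\sum_{k\ge1}b_k\sin(ky)$ that equals $y$ on $[-1,1]$. Let $b=\sum_k|b_k|\ge1$. Smoothness gives $\sum_kk^2|b_k|<\infty$.

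Define a statistic $F$ of the reward stream as follows. Pick $k$ with probability $|b_k|/b$. Average $k^2$ readings, divide by $R$, and add independent $\mathcal N(0,(1-\tau^2/R^2)/k^2)$ noise to obtain $W$. Set
$$F=\sqrt e\,bR\,\mathrm{sgn}(b_k)\sin(kW).$$
If the agent holds $x$, then $W\sim\mathcal N(\theta_x/R,1/k^2)$. In that case $\mathbb E[\sin(kW)\mid k]=e^{-1/2}\sin(k\theta_x/R)$, so $\mathbb EF=\theta_x$.

Now request $x$ continuously and compute two copies of $F$. The copy $F_0$ uses the stream from round $1$, and $F_1$ uses the stream from round $m+1$. Put $\beta=\epsilon^m\le1/2$. With probability $1-\beta$, the agent receives $x$ in the first $m$ rounds. Otherwise, by memorylessness, the second stream has the unconditional law of the first. Hence
$$\mathbb EF_1=(1-\beta)\theta_x+\beta\,\mathbb EF_0 .$$
Return $X=(F_1-\beta F_0)/(1-\beta)$, and take $B=3\sqrt e\,b$. ∎

**Lemma 3 (Direct).** *If $R\ge1$ and $|\theta_x|\le R$, an exact probe can be produced in $O(mR^2)$ expected rounds by requesting only $x$.*

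*Proof.* Apply Lemma 1 to the stream $1/2+X/(2BR)$ supplied by Lemma 2. After rescaling, the outputs are $\mathcal N(\theta_x,4B^2R^2)$. Average $\lceil4B^2R^2\rceil$ of them, and add independent Gaussian noise to bring the variance to $1$. ∎

**Lemma 4.** *For every $G\ge1$, one can generate $G$ independent canonical rewards of arm $x$ from $O(1+G/m)$ expected probes.*

*Proof.* Fix $g\ge1$. Averaging $\lceil g/(\tau^2m)\rceil$ probes and adding noise gives $\bar Z\sim\mathcal N(\mu_x,\sigma^2/g)$ in the original units. Draw independent $\xi_1,\dots,\xi_g\sim\mathcal N(0,\sigma^2)$ with average $\bar\xi$. The variables $\bar Z+\xi_i-\bar\xi$ are independent $\mathcal N(\mu_x,\sigma^2)$. Taking $g=G$ proves the lemma in (G).

In (B), generate such variables in batches of $g=m$ as needed. Their signs are coins of bias $\Phi(\mu_x)$, where $\Phi$ is the standard normal distribution function. We use Theorem 2 and Proposition 21 of [12]: if $f$ is real analytic on a closed interval in $(0,1)$ and takes values in $(0,1)$, then an exact $f(p)$-coin can be generated from $p$-coins, and the number of coins used has exponential tails uniformly on that interval. Apply this with $f=\Phi^{-1}$ on $[\Phi(1/4),\Phi(3/4)]$. ∎

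**The change test.** For $\gamma\ge2$, put
$$\Gamma=16B\gamma,\qquad q=e^{-15\Gamma^2}.$$
We now fix the universal constant $\tau\le1/2$ so that $2e^{-\gamma^2/(64\tau^2)}\le q$ for all $\gamma\ge2$.

Choose $u$ or $w$ uniformly and request it for $m$ rounds. Call the last of these round $0$. Request $x$ in rounds $1,\dots,3m-1$. Define
$$d_i=\frac{r_{2m+i}-r_i}{s}\quad(0\le i<m),\qquad A=\mathbf 1\Bigl\{\Bigl|\frac1m\sum_id_i\Bigr|>\frac\gamma4\Bigr\}.$$
We call $A=1$ an alarm. We also compute a false-alarm rate $\hat q$.

- In (G), $\hat q=\mathbb P(|\mathcal N(0,2\tau^2)|>\gamma/4)$.
- In (B), $\hat q$ is the probability of an alarm when the observed $d_i$ are multiplied by independent uniform signs.

Let $\mathcal E$ be the event that rounds $1,\dots,3m-1$ are all erased.

**Lemma 5.**

1. *We have $0\le\hat q\le q$.*
2. *Given $\mathcal E$ and the arm held in round $0$, the mean of $A-\hat q$ is zero.*
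3. *If $|\theta_u-\theta_w|\ge\gamma$, then $\mathbb P(A=1)\ge1/22$.*

*Proof.* Part 1 is the Gaussian tail bound in (G). In (B), it is Hoeffding's inequality with $|d_i|\le\tau\sqrt m$.

Under the conditioning in part 2, the rewards $r_0,\dots,r_{3m-1}$ are i.i.d. The $d_i$ are then independent and symmetric, and in (G) their average is $\mathcal N(0,2\tau^2)$. This proves part 2.

For part 3, consider four independent events:

- the chosen reference is at distance at least $\gamma/2$ from $\theta_x$;
- it is delivered during its $m$ rounds;
- rounds $1,\dots,m-1$ are erased;
- some round among $m,\dots,2m-1$ is delivered.

Their probabilities are at least $1/2$, $1/2$, $1/e$ and $1/2$. When all four occur, the average of the $d_i$ has mean at least $\gamma/2$ in absolute value. It deviates from that mean by $\gamma/4$ or more with probability at most $q$. Hence $\mathbb P(A=1)\ge(1-q)/(8e)\ge1/22$. ∎

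Consequently, when $|\theta_u-\theta_w|\ge\gamma$, a handshake uses at most $22$ tests in expectation. Each test has $\mathbb P(A=1,\mathcal E)\le q$, so
$$\mathbb P(\text{the agent does not hold }x\text{ after the handshake})\le22q\le2^{-\gamma^2}.\tag{5}$$

The next lemma removes this error entirely.

**Lemma 6 (Corrected).** *If $|\theta_u-\theta_w|\ge\gamma$ and $|\theta_x|\le16\gamma$, an exact probe can be produced in $O(m)$ expected rounds, uniformly in $\gamma\ge2$.*

*Proof.* Write $\theta=\theta_x$. Let $\varphi$ and $h$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1-\tau^2)$. Define
$$\lambda(z)=2|z|\Gamma+\Gamma^2,\qquad g(z)=\varphi(z)e^{\lambda(z)/2}=e^{\Gamma^2}\varphi(|z|-\Gamma).$$

*Step 1: thinning.* Let $X,X'\in[-\Gamma,\Gamma]$ be successive outputs of Lemma 2 with $R=16\gamma$. Then
$$U=\frac12+\frac{z(X+X')-XX'}{2\lambda(z)}\in[0,1],\qquad\mathbb EU=\frac12+\frac{2z\theta-\theta^2}{2\lambda(z)}.$$
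To *thin* a point $z$, draw $J\sim\mathrm{Poisson}(\lambda(z))$, generate $J$ successive copies of $U$, and keep $z$ with probability equal to their product. By (4),
$$g(z)\,\mathbb P(z\text{ is kept})=\varphi(z-\theta),\qquad g(z)\,\mathbb P(J=0)=\varphi(|z|+\Gamma).\tag{6}$$
The second quantity is a part of the kept mass that does not depend on $\theta$. We will subtract the false alarms from it.

*Step 2: one attempt.* Let $I=[-4\Gamma,4\Gamma]$ and $\rho=e^{-2\Gamma^2}$. Run a change test to obtain $(A,\hat q)$, and then take a reading $Y$ of $x$. Put
$$\omega(z)=\rho+(A-\hat q)\mathbf 1\{z\notin I\}\ \ge\ 0 .$$
Choose one of two branches uniformly.

- **(a)** If $A=1$, draw $z$ with density $h(z-Y)$, and output it if $z\in I$.
- **(b)** Draw $z$ from the sub-probability density $\omega g$, and thin it. If $z\in I$ and $J=0$, additionally discard it with probability
$$\frac{\hat q\,h(z-Y)}{\rho\,\varphi(|z|+\Gamma)}.\tag{7}$$
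Output $z$ if it survives.

If nothing is output, start a new attempt.

These steps are well defined. We have $\rho\int g\le2e^{-\Gamma^2}$ and $\int_{I^c}g\le2e^{-3.5\Gamma^2}$, so $\int\omega g\le1$. Since $h\le2\varphi(0)$, the quantity (7) is at most $2e^{(-15+2+12.5)\Gamma^2}\le1$. The same Gaussian integrals give $\int\omega g\lambda=O(\Gamma^2e^{-\Gamma^2})=O(1)$. An attempt therefore takes $O(m)$ expected rounds.

*Step 3: the output law.* By (6), given the test and the reading, the attempt outputs $z$ with density
$$\tfrac12\Bigl[\rho\,\varphi(z-\theta)+(A-\hat q)\bigl(h(z-Y)\mathbf 1\{z\in I\}+\varphi(z-\theta)\mathbf 1\{z\notin I\}\bigr)\Bigr].\tag{8}$$
Let $\alpha=\mathbb E[A-\hat q]$. Given $\mathcal E$ and the held arm, $Y$ is independent of the test rewards. By part 2 of Lemma 5, $\mathcal E$ contributes zero both to $\alpha$ and to $\mathbb E[(A-\hat q)h(z-Y)]$.

Outside $\mathcal E$, the agent holds $x$ when the reading starts. Then $Y\sim\mathcal N(\theta,\tau^2)$ independently of the test. Therefore
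$$\mathbb E[(A-\hat q)h(z-Y)]=\alpha\,\varphi(z-\theta),$$
and the expectation of (8) is $\frac12(\rho+\alpha)\varphi(z-\theta)$.

Whatever arm the agent holds at the start of an attempt, the output density is a multiple of $\varphi(z-\theta)$. By Lemma 5, the multiple is at least $\frac12(1/22-q)\ge1/50$. So the first output is exactly $\mathcal N(\theta,1)$, and it takes at most $50$ attempts in expectation. ∎

## Appendix D: Proof of Theorem 3

We prove an error bound of $5\delta$. Replacing $\delta$ by $\delta/5$ gives the theorem.

**The virtual run.** A *hold* starts in round $1$ or at a virtual delivery, and lasts until the next virtual delivery or the horizon. At the start of each hold, draw its length $G$ and generate its rewards by Lemma 4. Reveal these rewards and the virtual erasures to $\pi$ one round at a time.

With exact probes, this reproduces the transcript of $\pi$ on the canonical instance. There are at most $n_0:=T/D+1$ holds in expectation, and their lengths sum to $T$. The expected number of probes is thus at most $C_0n_0$ for a universal $C_0\ge1$.

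Answer the probes by Algorithm 1 with
$$n=\lceil C_0n_0/\delta\rceil,\qquad\gamma_0=\bigl\lceil\sqrt{\log_2(16/\delta)}\,\bigr\rceil,\qquad\Lambda=\gamma_0^2+\lceil2\log_2(n/\delta)\rceil .$$
Abort if more than $n$ probes are needed.

**Failures.** A *failure* is any of the following events.

- **(F1)** An audit errs by more than $1$.
- **(F2)** A guard ends without an audit although $|\theta_x|>16\gamma$.
- **(F3)** A handshake in the sampling phase ends with the agent not holding $x$.

Before the first failure, $|\theta_u|\le1$. An upgrade gives $|\theta_w-\theta_u|\ge|\hat\theta|-2$, which is the new $\gamma$. It also at least doubles $\gamma$, since $3\gamma-2\ge2\gamma$. After a correct audit, $|\theta_x|\le16\gamma$ for the resulting $\gamma$, whether or not there was an upgrade.

Thus the hypotheses of Lemmas 3 and 6 hold at every call before a failure. In the last case of the sampling phase, the agent holds $x$ unless (F3) occurs. Each failure is determined before the corresponding probe is drawn.

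Define an *ideal process* in which, from the first failure on, a genie supplies exact probes at no cost. Every probe of the ideal process is exact given the past, and the process agrees with the real one until a failure.

**Probability of failure.** An audit errs with probability at most $2^{-\Lambda}+2e^{-\Lambda/(2\tau^2)}\le2^{1-\Lambda}$, and there are at most $n+1$ audits. So the first failure is of type (F1) with probability at most $\delta$. By (5), it is of type (F3) with probability at most $n2^{-\Lambda}\le\delta$.

For (F2), consider a guard with $|\theta_x|>16\gamma$. After its first step, the agent holds $x$ except with probability $2^{-\gamma^2}$. This follows from (5), or from $\epsilon^m\le1/2$ when $\gamma=\gamma_0$. The counter then moves down with probability $p\le e^{-32\gamma^2}$ per reading. It ever reaches $0$ with probability at most $p/(1-p)\le2^{-\gamma^2}$.

Every such guard ends in a failure or an upgrade. The $j$-th one therefore has $\gamma\ge2^{j-1}\gamma_0$. So the first failure is of type (F2) with probability at most
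$$\sum_{j\ge0}2\cdot2^{-4^j\gamma_0^2}\le4\cdot2^{-\gamma_0^2}\le\delta .$$

**Running time.** We count the rounds up to the first failure. The initial audit takes $O(m\Lambda)$ expected rounds. Apart from the counter loop, each probe takes $O(m\gamma_0^2)$. One iteration of the loop takes $O(m)$ expected rounds, because an audit costs $O(m\Lambda)$ and has probability $1/\Lambda$. We bound the number of iterations in two cases.

- *Guards with $|\theta_x|\le4\gamma$.* Each reading lasts at least $m$ rounds, so at most two readings in expectation start before the agent holds $x$. After that, the counter moves down with probability at least $3/4$. Such a guard makes $O(1)$ expected iterations.
- *Guards with $|\theta_x|>4\gamma$.* Here every audit is a failure or an upgrade. Over the whole run there are at most $2+\log_4(\Lambda/\gamma_0^2)$ such audits. Each iteration is an audit with probability $1/\Lambda$, so the expected total number of these iterations is at most $\Lambda(2+\log_4(\Lambda/\gamma_0^2))$.

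Since $\Lambda/\gamma_0^2=O(1+\log n_0)$, the expected number of rounds up to the first failure is
$$O\Bigl(m\gamma_0^2\bigl(n_0+(1+\log n_0)^2\bigr)\Bigr)\ \le\ \bar T:=C(T+D)\log(1/\delta).$$

Finally, also abort if more than $\bar T/\delta$ rounds are needed. By Markov's inequality, each of the two abort rules affects the ideal process with probability at most $\delta$. Failures have probability at most $3\delta$, so the total variation error is at most $5\delta$. The expected length of the real run is at most $\bar T+3\delta\cdot\bar T/\delta=4\bar T$. ∎

## Appendix E: Proof of Theorem 4

**The arm-by-arm bound.** Use the virtual run of Appx. D with origin $o=0$. Answer every probe by Direct$(x,R)$ with $R=\max\{1,1/s\}$. Since $\mu_x\in[0,1]$, all probes are exact.

Put $V=1+D/\sigma^2$, so that $R^2\le V$. By Lemmas 3 and 4, a hold of arm $a$ with length $G$ is simulated by a real segment that requests only $a$. The segment has expected length $O(V(D+G))$. Pad it to at least $2G$ rounds, and stop after $T$ real rounds.

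Every real play of $a$ occurs in one of three places:

- before the first delivery;
- within a segment that requests $a$;
- in the run of erasures immediately after such a segment.

Plays of the first kind have expectation at most $\mathbb E_\pi N_a$. Those of the third kind add at most $D$ per segment in expectation.

Call a hold *early* if it starts at a virtual round $t$ with $2(t-1)<T$. Because of the padding, only early holds are ever simulated. Hence
$$\mathbb E_{\pi'}N_a\le\mathbb E_\pi N_a+O(V)\ \mathbb E\!\!\sum_{\text{early holds of }a}\!\!(D+G).$$
An early hold has more than $T/2\ge m$ virtual rounds available. Given its arm and the earlier virtual history, its expected length is at least
$$\sum_{j<m}\epsilon^j=(1-\epsilon^m)D\ge D/2 .$$
The expected sum above is therefore at most $3\,\mathbb E_\pi N_a$. This proves the first claim. Multiplying by the gaps and summing over arms gives $R_T^{\rm nf}(\mathcal F)\le CV\,R_T^{\rm fb}(\mathcal F)$.

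**The logarithmic bound.** Now answer each probe by repetition, as in [2]. Request $x$ for $m\lceil2\log_2(T/D)\rceil$ rounds, and return a reading plus independent $\mathcal N(0,1-\tau^2)$ noise.

The waiting period contains no delivery with probability at most $(D/T)^2$. At most $3T/D$ probes start within $T$ rounds. Replacing the affected probes by exact ones therefore changes the expected regret by at most $T\cdot(3T/D)(D/T)^2=3D$.

The argument above applies to this modified process with $\log_2(T/D)$ in place of $V$. It gives
$$R_T^{\rm nf}(\mathcal F)\le C\log_2(T/D)\,R_T^{\rm fb}(\mathcal F)+3D .$$
Taking the better of the two policies completes the proof. ∎
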